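\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=0.95in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Co}{Co}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}

\title{Consistent Spatial Anomaly Detection:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zheng estimate anomaly regions on a lattice of $n$ points by least squares, penalizing both the number of regions and the sizes of their convex hulls. Their main theorem asserts that the number is recovered exactly and each region up to $O(\sigma^2\Delta^{-2}\sqrt n\log n)$ points. We show that the theorem is false as stated: on a signal made of four rectangles, no choice of the penalty constants works. We then prove its full conclusion after either of two repairs. The first keeps the estimator and bounds the empty part of the true convex hulls, by a threshold that is sharp up to a numerical factor. The second keeps the original assumptions and bounds the diameter of the fitted regions. Both follow from one short argument, consisting of a union bound, an inequality for areas, and a single comparison with the true regions.
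\end{abstract}

\section{Introduction}

Spatial anomaly detection asks where the mean of a noisy field departs from a known baseline. The answer should say how many anomaly regions there are and which points belong to each. Counting is delicate when a region may be disconnected and different regions may share a mean, since only geometry can then decide which pieces belong together.

On the timeline, least squares with an $L_0$ penalty recovers the number and locations of changes \citep{yao,wyr}. In space, \citet{acd} study tests for the presence of one anomalous cluster, and \citet{fg} estimate piecewise constant signals on graphs with an edge penalty. \citet{myr} recover partitions built from rectangles by merging the cells of a penalized fit, and require regions of equal mean to be far apart. \citet{bkm} localize several rectangular patches under spatial dependence.

\citet{wz} allow far more general shapes. Their double penalized least squares estimator, DPLS-SAD, charges each fitted region for its convex hull in order to keep distant anomalies apart. Their Theorem~1 states that this estimator is consistent. The preprint offers its proofs on request and does not contain them. We have not seen those proofs and know of no other, so we cannot make a line-by-line comparison.

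In this paper we show that the theorem cannot be proved exactly as stated, because it is false. The hull penalty discourages merging two anomalies, but it also rewards splitting a nonconvex one, and the reward can be the larger of the two. We give two corrected statements with the original rate, signal strength, order of penalties and form of the probability bound. Their common proof does not treat $\hat m<m^*$, $\hat m>m^*$ and localization as three problems, and never has to show that a fitted hull approximates a true one. All three are settled by the one inequality \eqref{eq:key}.

Two ingredients are standard. The union bound weighted by model size is the usual device of model selection \citep{bm}, and the passage from squared bias to localization error is familiar from changepoint analysis \citep{wyr}. Both repairs also have precursors in comments in the \LaTeX{} source of \citet{wz}. One comment contains a discarded condition $|\Co(R_j^*)|-|R_j^*|\le C_\delta\delta$, and another restricts the search to regions satisfying the signal assumptions. What we add is the counterexample, the sharp order of the threshold, and the proof through Lemma~\ref{lem:hull} and \eqref{eq:key}.

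Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:cons} states the consistency results and Section~\ref{sec:imp} the counterexample. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Detection of spatial anomalies}\label{sec:model}

The definitions in this section, and Assumptions 1--3, are those of \citet{wz}.

\subsection{Model setup}

Let $\cS=\{1,\dots,\sqrt n\}^2$, where $n\ge4$ is a square. We observe $Y(s)=\mu(s)+\eps(s)$ for $s\in\cS$. There are $m^*\ge1$ disjoint anomaly regions $R_1^*,\dots,R_{m^*}^*$. The mean equals $\mu_j^*$ on $R_j^*$ and a known value $\mu_0^*$ elsewhere.

\begin{assumption}[Sub-Gaussian errors]\label{as:noise}
The errors are independent and centered, and $\E\exp\{\eps(s)^2/\sigma^2\}\le2$ for every $s$, with $\sigma$ known.
\end{assumption}

\subsection{Smooth regional class}

Fix an integer $K\ge1$. Let $\cR$ consist of the subsets of $\cS$ that meet every column in at most $K$ intervals.

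\begin{assumption}[Regional smoothness]\label{as:smooth}
$R_j^*\in\cR$ for $j=1,\dots,m^*$.
\end{assumption}

\subsection{Double penalized cost function}

A \emph{candidate} is a family $P=(R_1,\dots,R_m)$ of $m\ge0$ disjoint nonempty members of $\cR$. We call these its \emph{fitted regions} and write $R_0$ for the rest of $\cS$. The true family is $P^*$. Let $\bar Y_R$ be the average of $Y$ over $R$, and let $\Co(R)=\conv(R)\cap\cS$ be the set of lattice points in the convex hull of $R$. The loss and the cost are
\begin{align*}
L(P)&=\frac1{\sigma^2}\sum_{s\in R_0}(Y(s)-\mu_0^*)^2+\frac1{\sigma^2}\sum_{i=1}^m\sum_{s\in R_i}(Y(s)-\bar Y_{R_i})^2,\\
C(P)&=L(P)+\beta m+\lambda\sum_{i=1}^m|\Co(R_i)|.
\end{align*}
The DPLS-SAD estimator $\widehat P=(\widehat R_1,\dots,\widehat R_{\hat m})$ is any minimizer of $C$. Throughout,
\[
T=\sqrt n\log n,\qquad \beta=C_\beta T,\qquad \lambda=C_\lambda T/n,
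\]
with constants $C_\beta>0$ and $C_\lambda\ge0$.

\section{Consistency theory}\label{sec:cons}

Put $\delta=\min_{j\ge1}|R_j^*|$ and $\Delta=\min_{j\ge1}|\mu_j^*-\mu_0^*|$. Distances are Euclidean.

\begin{assumption}[Signal strength]\label{as:signal}
(i) For each $\eta>0$ there is $C_\eta>0$ with $\Delta^2/\sigma^2\ge C_\eta(\log n)^{1+\eta}/\sqrt n$.

(ii) $\delta\ge C_Rn$ for a constant $0<C_R<1$.

(iii) For constants $0<d_A<d_B<1$, every true region has diameter at most $d_A\sqrt n$, and distinct true regions are at distance at least $d_B\sqrt n$.
\end{assumption}

We use (i) for one value of $\eta$ only. Note that (ii) gives $m^*\le1/C_R$. Write $D(R,R')$ for the size of the symmetric difference of $R$ and $R'$. Theorem~1 of \citet{wz} asserts that under Assumptions 1--3, for suitable constants $C_\beta,C_\lambda,C_\eps,c_\gamma$ and a suitable labelling of the fitted regions,
\begin{equation}\label{eq:goal}
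\hat m=m^*\quad\text{and}\quad D(\widehat R_j,R_j^*)\le\frac{C_\eps\sigma^2}{\Delta^2}\sqrt n\log n,\quad j=1,\dots,m^*,
\end{equation}
with probability at least $1-2e^{-c_\gamma T}$. The quantity that this statement leaves uncontrolled is the total \emph{hull excess}
\[
H=\sum_{j=1}^{m^*}\big(|\Co(R_j^*)|-|R_j^*|\big).
\]

\begin{assumption}[Hull excess]\label{as:hull}
$\displaystyle H\le\frac1{10}\cdot\frac{d_B}{d_A}\,C_Rn$.
\end{assumption}

Convex regions have $H=0$. The assumption also permits holes and gaps with a total size of order $n$, and it weakens as the separation grows. In the next two theorems, $n_0$ depends only on $C_\beta$, $C_\lambda$ and the constants in Assumption~\ref{as:signal}.

\begin{theorem}[Consistency of the original estimator]\label{thm:hull}
Suppose Assumptions 1--4 hold. Take $C_\beta\ge600K/C_R$ and $C_\lambda=5d_AC_\beta/(d_BC_R)$. For $n\ge n_0$, DPLS-SAD satisfies \eqref{eq:goal} with $C_\eps=8C_\beta$, with probability at least $1-e^{-KT}$.
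\end{theorem}

No condition on $H$ is needed if the fitted regions, like the true ones, have bounded diameter.

\begin{theorem}[Consistency under the original assumptions]\label{thm:diam}
Suppose Assumptions 1--3 hold. Take $C_\beta\ge\max\{600K,2C_\lambda\}$ and $d\in[d_A,d_B)$. Let $\widehat P$ minimize $C$ over the candidates whose fitted regions have diameter at most $d\sqrt n$. For $n\ge n_0$, it satisfies \eqref{eq:goal} with $C_\eps=8C_\beta$, with probability at least $1-e^{-KT/2}$.
\end{theorem}

\begin{remark}
None of the constants depends on $n$ or $m^*$. In Theorem~\ref{thm:diam} one may take $C_\beta=600K$ and $C_\lambda=1$ whatever the geometry. Both theorems hold for all $n$ with probability at least $1-2e^{-c_\gamma T}$, on choosing $c_\gamma\le K/2$ so small that this bound is nonpositive for $n<n_0$.
\end{remark}

\section{A regime where DPLS-SAD fails}\label{sec:imp}

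The next theorem shows that Assumption~\ref{as:hull} cannot be dropped from Theorem~\ref{thm:hull}. Its factor $1/10$ cannot even be raised to $4$, however large the ratio $d_B/d_A$ is required to be.

\begin{theorem}[Counterexample]\label{thm:counter}
Fix integers $K,q\ge1$. There are constants $C_R,d_A,d_B$ with $d_B/d_A>q$ and, along a sequence $n\to\infty$, three regions that satisfy Assumptions~\ref{as:smooth} and \ref{as:signal}\,(ii),\,(iii) and have $H\le4(d_B/d_A)C_Rn$, with the following property. Give all three the mean $\mu_0^*+\Delta$, and take any errors satisfying Assumption~\ref{as:noise}. For every $C_\lambda\ge0$ and $C_\eps>0$, the probability that DPLS-SAD satisfies \eqref{eq:goal} tends to zero in each of these cases:

(i) $C_\beta>0$ is arbitrary and $\Delta^2=n\sigma^2$;

(ii) $C_\beta\ge600K$ and $\Delta$ is any signal allowed by Assumption~\ref{as:signal}\,(i), such as $\Delta=\sigma$.
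\end{theorem}

Case (i) satisfies Assumptions 1--3, so it refutes the original statement even if the constants may depend on $K,C_R,d_A,d_B$. Case (ii) shows that the failure is not peculiar to strong signals. Figure~\ref{fig} shows the mechanism. Splitting one region and merging the other two leaves the number of regions unchanged, still fits the mean exactly, and lowers the hull penalty.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.27]
\fill[gray!25] (4,0) rectangle (12,1);
\fill[gray!25] (1,12) rectangle (5,16);
\fill (0,0) rectangle (4,1);
\fill (12,0) rectangle (16,1);
\fill (0,12) rectangle (1,16);
\fill (5,12) rectangle (6,16);
\draw (0,0) rectangle (16,16);
\node at (2,2.3) {$R_1^*$};
\node at (14,2.3) {$R_2^*$};
\node at (3,10.6) {$R_3^*$};
\end{tikzpicture}
\caption{The example for $q=1$. The two upper bars form $R_3^*$. Splitting $R_3^*$ saves the upper grey area, while merging $R_1^*$ and $R_2^*$ costs the lower one, which is half as large.}
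\label{fig}
\end{figure}

\begin{remark}\label{rem:means}
The failure needs two anomalies with close means. If $|\mu_i^*-\mu_j^*|\ge\Delta$ for all $i\ne j$, and in particular if $m^*=1$, the original statement holds with neither repair. This is proved in Section~\ref{sec:means}.
\end{remark}

\appendix
\section{Proof of theorems}\label{sec:proofs}

Replacing $Y$ by $(Y-\mu_0^*)/\sigma$, we assume $\mu_0^*=0$ and $\sigma=1$. Write
\[
A=\bigcup_{j=1}^{m^*}R_j^*,\qquad \nu=36KT,\qquad \kappa=\frac{d_B}{5d_A}.
\]
For a candidate $P$, let $\Pi_P$ be the orthogonal projection of $\mathbb R^{\cS}$ onto the span of $\mathbf 1_{R_1},\dots,\mathbf 1_{R_m}$. Put $b_P=\mu-\Pi_P\mu$, and call $B(P)=\|b_P\|^2$ the squared bias. Then
\begin{equation}\label{eq:expand}
L(P)=\|Y-\Pi_PY\|^2=\|\eps\|^2+B(P)+2\langle b_P,\eps\rangle-\|\Pi_P\eps\|^2 .
\end{equation}
In particular $L(P)\le\|\eps\|^2$ whenever $B(P)=0$, as is the case for $P^*$.

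We use two textbook facts. The first is the formula of \citet{pick}: a lattice polygon with $I$ interior and $J$ boundary lattice points has area $I+J/2-1$. It gives $\area(\conv R)\le|\Co(R)|$, which is trivial if $R$ is collinear. The second is the sub-Gaussian tail bound
\begin{equation}\label{eq:tail}
\mathbb P\big(\langle v,\eps\rangle^2>4x\|v\|^2\big)\le2e^{-x},\qquad v\in\mathbb R^\cS,\ x>0.
\end{equation}
This is Chernoff's bound applied with $\E e^{t\eps(s)}\le e^{t^2}$. As in \citet[Section~2.5]{ver}, the latter follows from Jensen's inequality together with $e^y\le y+e^{y^2}$ if $|t|\le1$, or with $ty\le(t^2+y^2)/2$ if $|t|>1$.

\subsection{Two lemmas}

\begin{lemma}[Noise]\label{lem:noise}
On an event $\cE$ of probability at least $1-e^{-KT}$, every candidate $P=(R_1,\dots,R_m)$ satisfies
\[
L(P)\ge\|\eps\|^2+\tfrac12B(P)-\nu(m+1).
\]
\end{lemma}

\begin{proof}
A column contains at most $n$ intervals, counting the empty one, so $|\cR|\le n^{K\sqrt n}=e^{KT}$. Let $\cE$ be the event that
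\[
\langle\mathbf 1_R,\eps\rangle^2\le12KT|R|\quad\text{and}\quad\langle b_P,\eps\rangle^2\le12KT(m+1)B(P)
\]
for all $R\in\cR$ and all candidates $P$. By \eqref{eq:tail} and $e^{KT}\ge16$, it fails with probability at most
\[
2e^{-2KT}+2\sum_{m\ge0}e^{KTm-3KT(m+1)}\le e^{-KT}.
\]
On $\cE$ we have $\|\Pi_P\eps\|^2\le12KTm$ and $2|\langle b_P,\eps\rangle|\le B(P)/2+24KT(m+1)$. Substitute these in \eqref{eq:expand}.
\end{proof}

Call a set $R\subset\cS$ \emph{pure} if it meets exactly one true anomaly region, and \emph{mixed} if it meets at least two.

\begin{lemma}[Mixed regions have large hulls]\label{lem:hull}
If $n$ is large in terms of $d_A$ and $d_B$, every mixed $R$ satisfies
\[
|\Co(R)|\ge(1+\kappa)|R\cap A|-2\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $G=\conv(R)+[0,1]^2$. Adding a horizontal unit segment to a convex set increases its area by its height, and adding a vertical one increases it by its width. Hence $\area(G)\le|\Co(R)|+2\sqrt n$.

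For each true region that $R$ meets, let $A_j=(R\cap R_j^*)+[0,1]^2\subset G$. These compact sets have total area $|R\cap A|$, diameters at most $a=d_A\sqrt n+\sqrt2$, and mutual distances at least $b=d_B\sqrt n-\sqrt2$. For large $n$ we have $b\ge a$ and $b/(4a)\ge\kappa$. The sets $U_j=\{x\in G:\dist(x,A_j)<b/2\}$ are disjoint, so it suffices to show that $\area(U_j\setminus A_j)\ge\kappa\area(A_j)$.

Use polar coordinates centered at a point of some $A_k$ with $k\ne j$. Suppose a ray first meets $A_j$ at radius $r$, so that $r\ge b\ge a$. It meets $A_j$ only at radii in $[r,r+a]$. Its points with radii in $(r-b/2,r)$ lie in $U_j\setminus A_j$, because $G$ is convex. Now
\[
\int_{r-b/2}^rt\,dt\ \ge\ \frac{3br}8\ =\ \frac b{4a}\cdot\frac{3ar}2\ \ge\ \kappa\int_r^{r+a}t\,dt .
\]
Integrating over the directions of the rays that meet $A_j$ completes the proof.
\end{proof}

\subsection{Comparison with the true regions}

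\begin{proposition}\label{prop}
Suppose Assumptions 1--3 hold, and that
\[
\text{(a) } C_\beta\ge600Km^*,\qquad\text{(b) }\lambda H\le\beta/2,\qquad\text{(c) } m^*=1\ \text{ or }\ \kappa\lambda\delta\ge\beta .
\]
For $n\ge n_0$, on $\cE$, every candidate with $C(P)\le C(P^*)$ has $m=m^*$ and, after relabelling, $\sum_jD(R_j,R_j^*)\le8\beta/\Delta^2$.
\end{proposition}

\begin{proof}
By Assumption~\ref{as:signal}\,(i) and (ii), we can choose $n_0$ so that for $n\ge n_0$ Lemma~\ref{lem:hull} applies and
\begin{equation}\label{eq:large}
2\lambda\sqrt n\le\nu,\qquad \lambda+\beta/\delta\le\Delta^2/16 .
\end{equation}
Write $B=B(P)$. Lemma~\ref{lem:noise} and $C(P)\le C(P^*)$ give
\begin{equation}\label{eq:basic}
\tfrac12B+\beta m+\lambda\sum_{i=1}^m|\Co(R_i)|\le\beta m^*+\lambda(|A|+H)+\nu(m+1).
\end{equation}

Let $z=|A\cap R_0|$ count the anomalous points that $P$ misses. Each contributes at least $\Delta^2$ to $B$, so $z\le B/\Delta^2$. Let $p\le\min\{m,m^*\}$ be the number of true regions met by a pure fitted region. Every point of the other $m^*-p$ true regions is missed or lies in a mixed region. The mixed regions therefore contain at least $(m^*-p)\delta-z$ points of $A$.

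Every fitted region has $\lambda|\Co(R_i)|\ge\lambda|R_i\cap A|$. A mixed one can exist only if $m^*\ge2$, and then Lemma~\ref{lem:hull}, (c) and \eqref{eq:large} improve this lower bound to $(\lambda+\beta/\delta)|R_i\cap A|-\nu$. Summing, and using \eqref{eq:large} again,
\begin{align*}
\lambda\sum_{i=1}^m|\Co(R_i)|&\ge\lambda(|A|-z)+\frac\beta\delta\big\{(m^*-p)\delta-z\big\}-\nu m\\
&\ge\lambda|A|+\beta(m^*-p)-\tfrac14B-\nu m .
\end{align*}
With \eqref{eq:basic} and (b), this yields
\begin{equation}\label{eq:key}
\boxed{\ \tfrac14B+\beta(m-p)\le\tfrac12\beta+\nu(2m+1).\ }
\end{equation}

Put $k=\max\{m-p,1\}$. Then $2m+1\le2m^*+2k+1\le5m^*k$, and $5\nu m^*<\beta/2$ by (a). The right side of \eqref{eq:key} is thus less than $\beta k$, which forces
\[
m=p\qquad\text{and}\qquad B\le4\beta .
\]
The equality says that all fitted regions are pure and meet different true regions. The inequality and \eqref{eq:large} give $z\le B/\Delta^2\le\delta/4$, so every true region is met. Hence $m=m^*$, and we may label so that $R_j$ meets $R_j^*$.

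Finally let $x_j=|R_j\cap R_j^*|\ge3\delta/4$ and $y_j=|R_j\setminus R_j^*|$. On $R_j$ the mean equals $\mu_j^*$ at $x_j$ points and $0$ at $y_j$ points. Therefore
\[
\frac\delta4\ge\frac B{\Delta^2}\ge z+\sum_j\frac{x_jy_j}{x_j+y_j}\ge z+\frac12\sum_j\min\{x_j,y_j\}.
\]
Each minimum is at most $\delta/2<x_j$, so it equals $y_j$. Thus $\sum_jD(R_j,R_j^*)=z+\sum_jy_j\le2B/\Delta^2\le8\beta/\Delta^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:hull} and \ref{thm:diam}}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
The choice of $C_\lambda$ means that $\beta=\kappa\lambda C_Rn$. Conditions (a), (b) and (c) follow from $m^*\le1/C_R$, $H\le\kappa C_Rn/2$ and $\delta\ge C_Rn$, respectively. Apply Proposition~\ref{prop} to $\widehat P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
We reduce to the case of one anomaly, where Lemma~\ref{lem:hull} is not needed. The cost is additive:
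\[
C(P)=\|Y\|^2+\sum_{R\in P}c(R),\qquad c(R)=\beta+\lambda|\Co(R)|-|R|\bar Y_R^2 .
\]
As $d<d_B$, no fitted region is mixed. Let $P_j$ consist of the regions of $\widehat P$ that meet $R_j^*$, and add to $P_1$ those that meet no true region. As $d\ge d_A$, replacing $P_j$ by the single region $R_j^*$ gives another admissible candidate. Hence $\sum_{R\in P_j}c(R)\le c(R_j^*)$.

On $R_j^*$ and on all regions of $P_j$, the data agree with $Y^{(j)}=\mu_j^*\mathbf 1_{R_j^*}+\eps$. So in the one-anomaly model $Y^{(j)}$, the candidate $P_j$ costs no more than the truth. That model satisfies (a) and (c), and also (b), because its hull excess is at most $n$ and $\lambda n\le\beta/2$. By Proposition~\ref{prop}, outside an event of probability at most $e^{-KT}$, the family $P_j$ is a single region $\widehat R_j$ with $D(\widehat R_j,R_j^*)\le8\beta/\Delta^2$. A union bound over $j$ finishes the proof, since $m^*\le n\le e^{KT/2}$.
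\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

For an integer $w\to\infty$, put $\ell=4qw$ and $N=\sqrt n=2(q+1)\ell$. With intervals of integers, define
\begin{gather*}
R_1^*=(0,\ell]\times(0,w],\qquad R_2^*=(N-\ell,N]\times(0,w],\qquad R_3^*=R'\cup R'',\\
R'=(0,w]\times(N-\ell,N],\qquad R''=(\ell+w,\ell+2w]\times(N-\ell,N].
\end{gather*}
Each true region has at most one interval per column, at least $\ell w$ points, and diameter at most $\sqrt{13}\,\ell/2<1.9\ell$. Their mutual distances exceed $2q\ell$. So Assumptions~\ref{as:smooth} and \ref{as:signal}\,(ii),\,(iii) hold with
\[
C_R=\frac1{16q(q+1)^2},\qquad d_A=\frac{0.95}{q+1},\qquad d_B=\frac q{q+1},
\]
and $H=\ell^2=4qC_Rn\le4(d_B/d_A)C_Rn$. The families
\[
Q_1=(R_1^*\cup R_2^*,\,R',\,R'')\qquad\text{and}\qquad Q_2=(R_1^*\cup R_2^*,\,R_3^*)
\]
are candidates for every $K\ge1$. Both have zero bias, and hence loss at most $\|\eps\|^2$. Their total hull sizes are $|A|+\ell^2/2$ and $|A|+3\ell^2/2$.

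Suppose $\widehat P$ satisfies \eqref{eq:goal}. In both cases the error bound $h=C_\eps T/\Delta^2$ is $o(n)$. In all but at most $h/w$ of the $\ell$ rows of $R_3^*$, the set $\widehat R_3$ meets both $R'$ and $R''$. Its hull then contains the $\ell$ points of that row between them. For large $n$ it follows that
\[
\sum_{j=1}^3|\Co(\widehat R_j)|\ge|A|-3h+\ell(\ell-h/w)=|A|+\ell^2-(3+4q)h\ge|A|+\tfrac34\ell^2 .
\]
Put $W=\|\eps\|^2-L(\widehat P)$. The inequalities $C(\widehat P)\le C(Q_1)$ and $C(\widehat P)\le C(Q_2)$ give
\[
\tfrac14\lambda\ell^2\le W\qquad\text{and}\qquad\beta-\tfrac34\lambda\ell^2\le W,
\]
and therefore $\beta\le4W$.

In case (i), $h<1$ for large $n$, so $\widehat P=P^*$ and $W=\|\Pi_{P^*}\eps\|^2$ by \eqref{eq:expand}. Assumption~\ref{as:noise} gives $\E\eps(s)^2\le1$, so $\E\|\Pi_{P^*}\eps\|^2\le3$. By Markov's inequality, \eqref{eq:goal} has probability at most $12/\beta\to0$.

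In case (ii), Lemma~\ref{lem:noise} with $m=3$ gives $4W\le16\nu=576KT<\beta$ on $\cE$. So \eqref{eq:goal} has probability at most $e^{-KT}\to0$. \qed

\subsection{Proof of Remark \ref{rem:means}}\label{sec:means}

Take $C_\beta\ge\max\{600K,2C_\lambda\}/C_R$, work on $\cE$, and write $B=B(\widehat P)$. Since $\lambda(|A|+H)\le\lambda m^*n\le\beta/2$, inequality \eqref{eq:basic} gives
\[
\tfrac12B+\beta(\hat m-m^*)\le\tfrac12\beta+\nu(\hat m+1)<\beta\max\{\hat m-m^*,1\}.
\]
Hence $\hat m\le m^*$ and $B\le2\beta(m^*-\hat m+1)$. Label each fitted region by an index $j\in\{0,\dots,m^*\}$ for which $\mu_j^*$ is nearest to its average of $\mu$, and label $\widehat R_0$ by $0$. A wrongly labelled point contributes at least $\Delta^2/4$ to $B$. So there are at most $4B/\Delta^2$ such points, which is less than $\delta$ for large $n$. Every label $1,\dots,m^*$ therefore occurs. Thus $\hat m=m^*$ and $D(\widehat R_j,R_j^*)\le4B/\Delta^2\le8\beta/\Delta^2$ for each $j$. \qed

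\end{document}
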